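# The Relative (α, β)-Entropy on Finite Linear Families: Sharp Limits of Convexity and of Approximate Projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projections of relative entropies on linear families underlie the maximum entropy principle. Ghosh and Basu obtained the forward projection of the relative $(\alpha,\beta)$-entropy on sets that become convex after a power transformation, and left its projection on ordinary linear families as an open question. We determine how far this question can be answered on finite alphabets with a strictly positive reference density. Let $F(r)$ be the largest radius of the convex hull of a relative $(\alpha,\beta)$-entropy ball of radius $r$. If $(\alpha-1)(\beta-1)\le 0$, then $F(r)=r$ and the projection is given by a convex program. For all other parameters we prove that it is NP-hard to distinguish an optimal value at most $r$ from one at least $s$ whenever $r<s<F(r)$. If $\alpha,\beta<1$, then $F$ is infinite. If $\alpha,\beta>1$ are rational, a single convex program solves this problem for every $s>F(r)$, so the threshold is exact at every level $r$. In particular, for rational $\{\alpha,\beta\}=\{a,b\}$ with $1<a<b$, the best polynomial-time approximation ratio is $a(b-1)/(b-a)$, unless P = NP. For rational $\alpha=\beta>1$ and a uniform reference density on $n$ points it is $(\alpha-1+o(1))\log n/\log\log n$. Both ratios are attained up to an arbitrarily small additive error. As a statistical application, the corresponding threshold for fitting a linear family by minimum $\gamma$-divergence, with rational $\gamma>1$, is $\gamma^2$.

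**Keywords:** relative entropy; logarithmic super divergence; forward projection; linear family; quasi-convexity; hardness of approximation

## 1. Introduction

Partial information about a distribution is most often given through expectations. The densities consistent with such information form a linear family

$$\mathbb{L}=\Big\{p:\ \sum_{\omega\in\Omega}f_i(\omega)p(\omega)=0,\ \ i=1,\dots,k\Big\},\tag{1}$$

and one selects the member of $\mathbb{L}$ closest to a reference density $q$. For the Kullback-Leibler divergence (KLD), this forward projection is unique and has an exponential form [1]. Kumar and Sundaresan [2] developed the corresponding theory for the relative $\alpha$-entropy, where power laws replace exponentials.

Ghosh and Basu [3] extended much of this geometry to the relative $(\alpha,\beta)$-entropy

$$\mathcal{RE}_{\alpha,\beta}(p,q)=\frac{1}{\alpha-\beta}\log\sum p^\alpha-\frac{\alpha}{\beta(\alpha-\beta)}\log\sum p^\beta q^{\alpha-\beta}+\frac1\beta\log\sum q^\alpha,\tag{2}$$

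where $\alpha>0$, $\beta\in\mathbb{R}$, and the cases $\beta\in\{0,\alpha\}$ are defined as limits. This is the logarithmic super divergence of robust statistics [4], and it reduces to the relative $\alpha$-entropy at $\beta=1$. Their convexity and projection theorems concern sets that are convex in the variable $p^\beta$. A linear family is generally not such a set, and the projection on (1) is posed as an open question in ([3], Remark 6).

Related work has also adapted the constraints to the divergence. Projections of the Rényi divergence on power-convex sets are treated in [5,6], and the entropies associated with (2) are maximized under escort expectations in [7,8]. The last two papers also give conditions for concavity of these entropies, and quasi-convexity of the Rényi divergence is well known [9]. On the computational side, hardness is known for problems in the opposite direction, which seek a concentrated vector: minimizing a Rényi entropy over a polytope [10], or maximizing the $\ell_2/\ell_1$ ratio over a subspace [11]. To our knowledge, no approximation threshold has been published for the minimization of (2) on (1).

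In this paper we show that one geometric quantity governs the problem. It is the *hull radius* $F(r)$, the supremum of the relative $(\alpha,\beta)$-entropy over mixtures of densities that each have relative $(\alpha,\beta)$-entropy at most $r$. Throughout, $\Omega$ is finite, $q$ is strictly positive, and

$$a=\min(\alpha,\beta),\qquad b=\max(\alpha,\beta),\qquad V=\inf_{p\in\mathbb{L}}\mathcal{RE}_{\alpha,\beta}(p,q).$$

For statements about algorithms, $\alpha$ and $\beta$ are fixed rationals and the input $(q,f_1,\dots,f_k)$ is rational. Our contributions are the following.

1. We determine the growth of $F$ (Theorem 1). It equals $r$ if $a\le1\le b$ and is infinite if $b<1$. It is $\rho r+O(1)$ with $\rho=a(b-1)/(b-a)$ if $1<a<b$, and it is exponential in $r$ if $a=b>1$.
2. For linear families containing a strictly positive density, the projection is always unique if and only if $a\le 1\le b$. In this region we give its form (Theorem 2). This part is elementary.
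3. Our main result is that the hull radius is the exact limit of efficient approximation. It is NP-hard to distinguish $V\le r$ from $V\ge s$ whenever $0<r<s<F(r)$, even for uniform $q$ (Theorem 4). For $a>1$, this can be done in polynomial time whenever $s>F(r)$ (Theorem 3).
4. Assuming P ≠ NP and allowing an arbitrarily small additive error, the optimal approximation ratio is therefore $\rho$ when $1<a<b$ (Corollary 1). When $\alpha=\beta>1$ and $q$ is uniform on $n$ points, it is $(\alpha-1+o(1))\log n/\log\log n$ (Theorem 5).
5. The results carry over to reverse projections, and hence to minimum divergence fitting of linear families (Corollary 2).

Two of the underlying ideas have a history. Replacing a separable objective by its convex envelope is a classical device; see Udell and Boyd [12] and the references there. Converting a bad example for a relaxation into a matching hardness result is in the spirit of Raghavendra's theorem for constraint satisfaction problems [13]. Our conversion starts from the label cover theorem of Dinur and Steurer [14] and does not use unique games.

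## 2. The Relative (α, β)-Entropy on Finite Alphabets

### 2.1. A Ratio of Power Means

By a *variable* we mean a non-negative function $X$, not identically zero, on a finite probability space whose atoms have positive mass. Put $M_t(X)=(E X^t)^{1/t}$ for $t\ne0$ and $M_0(X)=\exp E\log X$, with $M_t(X)=0$ if $t\le0$ and $X$ vanishes somewhere. Define

$$D(X)=\begin{cases}\dfrac{\alpha}{b-a}\log\dfrac{M_b(X)}{M_a(X)}, & \alpha\ne\beta,\\[3mm] \dfrac1\alpha E[Y\log Y],\quad Y=X^\alpha/EX^\alpha, & \alpha=\beta.\end{cases}\tag{3}$$

This functional depends only on the law of $X$, and $D(cX)=D(X)$ for $c>0$. Substitution in (2) gives

$$\mathcal{RE}_{\alpha,\beta}(p,q)=D(p/q)\quad\text{on }(\Omega,\nu),\qquad \nu=q^\alpha\Big/\sum q^\alpha.\tag{4}$$

Every strictly positive $\nu$ arises from some $q$, so we may pass freely between densities and variables.

On a fixed finite set, $D$ is continuous in the values and masses of $X$, provided that $\beta>0$ or $X$ is strictly positive. If an event $A$ has probability $\epsilon\in(0,1)$, then

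$$\lim_{T\to\infty}D(1+T\mathbf{1}_A)=\begin{cases}\beta^{-1}\log(1/\epsilon),&\beta>0,\\ \infty,&\beta\le0.\end{cases}\tag{5}$$

The first limit is $D(\mathbf 1_A)$. The second follows from $M_\alpha\ge\epsilon^{1/\alpha}(1+T)$ and $M_\beta\le M_0=(1+T)^\epsilon$. In particular, $D$ takes every value in $[0,\infty)$.

If $\beta>0$ and the smallest atom has mass $\nu_{\min}$, then

$$D(X)\le\beta^{-1}\log(1/\nu_{\min}).\tag{6}$$

For $a<b$ this follows from $\max X\le\nu_{\min}^{-1/a}M_a$ and $M_b^b\le(\max X)^{b-a}M_a^a$. For $a=b$ it follows from $Y\le1/\nu_{\min}$.

**Lemma 1.** *Let uniformly bounded variables $X_N$ converge in law to a strictly positive variable $X$. Then $\liminf D(X_N)\ge D(X)$. Moreover, $D(X_N)\to D(X)$ if $\beta>0$, or if $\beta\le 0$ and $\sup_N EX_N^{\beta-1}<\infty$.*

**Proof.** The functions $x^t$ for $t>0$ and $x^\alpha\log x$ are continuous on $[0,\infty)$, which settles the case $\beta>0$. For $\beta\le0$, apply Fatou's lemma to $x^\beta$, or to $-\log x$ when $\beta=0$. It gives $\limsup M_\beta(X_N)\le M_\beta(X)$, and hence the first claim. The moment condition makes these functions of $X_N$ uniformly integrable, and then $M_\beta(X_N)\to M_\beta(X)$. □

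### 2.2. Relation with a Separable Divergence

Define

$$\ell(x)=\frac{x^{\alpha-1}-x^{\beta-1}}{\alpha-\beta},\qquad \phi(x)=\int_1^x\ell(t)\,dt,\qquad \tau(r)=\frac{1-e^{-\beta r}}{\alpha\beta},\tag{7}$$

with $\ell(x)=x^{\alpha-1}\log x$ if $\alpha=\beta$, and $\tau(r)=r/\alpha$ if $\beta=0$. The function $\tau$ is strictly increasing. The function $\phi$ decreases on $(0,1]$, vanishes at 1, and increases afterwards. We have $\phi(0)=\tau(\infty)$, which is $1/(\alpha\beta)$ if $\beta>0$ and is infinite otherwise.

Here $\ell$ is the two-parameter deformed logarithm of [15], and $E\phi(p/q)$ is, up to normalization, the alpha-beta divergence of [16]. The next lemma is a version of the familiar fact that a logarithmic divergence results from optimizing out a scale factor; see [17] for the density power divergence.

**Lemma 2.** *For every variable $X$, we have $\min_{c>0}E\phi(cX)=\tau(D(X))$.*

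**Proof.** If $\beta\le0$ and $X$ has a zero, both sides are infinite. Otherwise the derivative of $E\phi(cX)$ is

$$\frac{c^\alpha EX^\alpha-c^\beta EX^\beta}{c(\alpha-\beta)},\qquad\text{or}\quad c^{\alpha-1}E[X^\alpha\log(cX)]\ \text{ if }\alpha=\beta.$$

It changes sign exactly once, from negative to positive. Rescale $X$ so that this happens at $c=1$, and put $m=EX^\alpha$. Then $EX^\beta=m$ if $\alpha\ne\beta$, and $E[X^\alpha\log X]=0$ if $\alpha=\beta$.

For $\beta\ne0$, both cases give $E\phi(X)=(1-m)/(\alpha\beta)$ and $D(X)=-\beta^{-1}\log m$. For $\beta=0$ we have $m=1$ and $E\phi(X)=-\alpha^{-1}E\log X=D(X)/\alpha$. □

The second derivative of $\phi$ is

$$\phi''(x)=\frac{(b-1)x^{b-2}-(a-1)x^{a-2}}{b-a},$$

or $x^{\alpha-2}(1+(\alpha-1)\log x)$ if $a=b$. Thus $\phi$ is strictly convex when $a\le1\le b$.

Now suppose that $a>1$. Then $\phi$ is concave on an interval $[0,x_1]$ and convex on $[x_1,\infty)$. The equation $\phi(x)-\phi(0)=x\phi'(x)$ has the positive solution

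$$x_0=\Big(\frac{b(a-1)}{a(b-1)}\Big)^{1/(b-a)},\qquad\text{or}\quad x_0=e^{-1/(\alpha(\alpha-1))}\ \text{ if }a=b,$$

and $x_1<x_0<1$. The convex envelope of $\phi$ is therefore

$$\psi(x)=\begin{cases}(1-x/x_0)\,\phi(0)+(x/x_0)\,\phi(x_0),&0\le x\le x_0,\\ \phi(x),&x\ge x_0.\end{cases}\tag{8}$$

On $[0,x_0]$ both functions lie between $\phi(x_0)>0$ and $\phi(0)$. Hence

$$\psi\le\phi\le\kappa\psi,\qquad\kappa=\phi(0)/\phi(x_0).\tag{9}$$

## 3. Geometry of the Relative (α, β)-Entropy under Ordinary Mixtures

### 3.1. The Hull Radius

As in [3], let $B_{\alpha,\beta}(q,r)=\{p:\mathcal{RE}_{\alpha,\beta}(p,q)\le r\}$. By ([3], Theorem 2), this ball is convex in the variable $p^\beta$. We measure how far it is from being convex in $p$.

**Definition 1** (Hull Radius)**.** *For $r>0$, let $F(r)$ be the supremum of $\mathcal{RE}_{\alpha,\beta}(p,q)$ over all finite $\Omega$, all strictly positive $q$, and all $p$ in the convex hull of $B_{\alpha,\beta}(q,r)$.*

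By (4) and scale invariance, $F(r)$ is the supremum of $D(X_1+\dots+X_J)$ over finite collections of variables on a common space with $D(X_j)\le r$. In particular, $F(r)\ge r$. After any rescaling of the individual $X_j$, the original sum is proportional to a convex combination of them. Rescaling as in Lemma 2 gives

$$F(r)=\sup\Big\{D\Big(\sum_jt_jX_j\Big):\ E\phi(X_j)\le\tau(r),\ t_j>0,\ \sum_jt_j=1\Big\}.\tag{10}$$

**Theorem 1** (Growth of the Hull Radius)**.** *Fix $\alpha>0$ and $\beta\in\mathbb{R}$. There are constants $c,C>0$, depending only on $(\alpha,\beta)$, such that the following hold for all $r>0$.*

(i) *If $a\le1\le b$, then $F(r)=r$.*

(ii) *If $1<a<b$, then $\rho r-C\le F(r)\le\rho r$, where $\rho=\dfrac{a(b-1)}{b-a}>1$.*

(iii) *If $\alpha=\beta>1$, then $c\,e^{\alpha(\alpha-1)r}-C\le F(r)\le C\,r\,e^{\alpha(\alpha-1)r}$.*

(iv) *If $b<1$, then $F(r)=\infty$.*

**Proof of Part (i).** Since $\phi$ is convex, a mixture $\bar X$ in (10) satisfies $E\phi(\bar X)\le\tau(r)$. Lemma 2 gives $D(\bar X)\le r$. □

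**Proof of Part (ii).** We have $1/a=1/\rho+(1-1/\rho)/b$, so Hölder's inequality gives $M_a\le M_1^{1/\rho}M_b^{1-1/\rho}$. Together with $M_a\ge M_1$, this yields

$$\log\frac{M_b}{M_a}\le\log\frac{M_b}{M_1}\le\rho\log\frac{M_b}{M_a}.$$

By Minkowski's inequality, the ratio $M_b/M_1$ for a sum of variables is at most its largest value among the summands. Hence $F(r)\le\rho r$.

For the lower bound, take $\Omega=\{0,1,\dots,J\}$ with $\nu(0)=\epsilon$ and $\nu(j)=(1-\epsilon)/J$ for $j\ge1$. Put

$$X_j=T\mathbf 1_{\{0\}}+\mathbf 1_{\{j\}},\qquad \bar X=\frac1J\sum_{j=1}^JX_j=T\mathbf 1_{\{0\}}+\frac1J\mathbf 1_{\{1,\dots,J\}}.\tag{11}$$

Choose $T$ by $T^b\epsilon=1/J$ and let $\epsilon\to0$. Then $T^a\epsilon\to0$, and

$$EX_j^b\to\frac2J,\qquad EX_j^a\to\frac1J,\qquad E\bar X^b\to\frac1J+J^{-b},\qquad E\bar X^a\to J^{-a}.$$

Using $ab=\alpha\beta$, we obtain for all sufficiently small $\epsilon$ that

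$$D(X_j)\le\frac{\log J}{\beta}+C_0,\qquad D(\bar X)\ge\rho\,\frac{\log J}{\beta},$$

where $C_0$ does not depend on $J$. For large $r$, take $J=\lfloor e^{\beta(r-C_0)}\rfloor$. The remaining values of $r$ are covered by enlarging $C$. □

**Proof of Part (iii).** Let $EX=1$. Put $m=EX^\alpha\ge1$, $Y=X^\alpha/m$ and $k=\alpha D(X)=E[Y\log Y]$. Since $\alpha^2\phi(x)=x^\alpha\log x^\alpha-x^\alpha+1$, we have

$$\alpha^2E\phi(X)=mk+(m\log m-m+1).$$

Jensen's inequality, applied under the probability measure with density $Y$, gives

$$m^{-1/\alpha}=EY^{1/\alpha}\ge e^{-(1-1/\alpha)k}.$$

Thus $\log m\le(\alpha-1)k$. As $0\le m\log m-m+1\le m\log m$, it follows that

$$\frac{D(X)}{\alpha}\le E\phi(X)\le D(X)\,e^{\alpha(\alpha-1)D(X)}\qquad\text{whenever }EX=1.\tag{12}$$

Now normalize variables with $D(X_j)\le r$ to have mean one, and let $\bar X=\sum t_jX_j$ be a convex combination. By (12), (9) and the convexity of $\psi$,

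$$D(\bar X)\le\alpha\kappa\,E\psi(\bar X)\le\alpha\kappa\max_jE\phi(X_j)\le\alpha\kappa\,r\,e^{\alpha(\alpha-1)r}.$$

For the lower bound, use (11) with $\epsilon=\exp(-J^{\alpha-1})$ and $T^\alpha\epsilon=(1-\epsilon)J^{-\alpha}$. Recall that $\alpha D(X)$ is the KLD of the probability measure proportional to $X^\alpha\nu$ with respect to $\nu$. For $X_j$, this measure gives the point 0 a mass $\pi\le J^{1-\alpha}$. Hence

$$\alpha D(X_j)=\pi\log\frac\pi\epsilon+(1-\pi)\log\frac{(1-\pi)J}{1-\epsilon}\le1+\log(2J).$$

For $\bar X$, it gives the point 0 the mass $1/2$, so $\alpha D(\bar X)\ge\frac12J^{\alpha-1}-\log2$. For large $r$, take $J=\lfloor e^{\alpha r-1}/2\rfloor$. □

**Proof of Part (iv).** On $\{0,1,\dots,J\}$, take $\nu(0)=1-\epsilon$ and $\nu(j)=\epsilon/J$ for $j\ge1$. Put

$$X_j=1+JT\,\mathbf 1_{\{j\}},\qquad\bar X=\frac1J\sum_{j=1}^JX_j=1+T\,\mathbf 1_{\{1,\dots,J\}}.\tag{13}$$

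The value $D(\bar X)$ does not depend on $J$. By (5), it can be made arbitrarily large through the choice of $\epsilon$ and $T$. Since $b<1$, we have $\phi(x)=o(x)$ as $x\to\infty$. Therefore

$$\tau(D(X_j))\le E\phi(X_j)=\frac{\epsilon}{J}\,\phi(1+JT)\longrightarrow0\qquad\text{as }J\to\infty.\quad\square$$

**Remark 1.** *It is stated in [3] that $\mathcal{RE}_{\alpha,\beta}(\cdot,q)$ is not quasi-convex for general $\beta\ne1$. Theorem 1 qualifies this statement. Quasi-convexity holds for all finite $\Omega$ and all strictly positive $q$ exactly when $(\alpha-1)(\beta-1)\le0$.*

### 3.2. A Variational Formula

For $a>1$, the hull radius also measures the loss incurred when $\phi$ is replaced by $\psi$. This identity will make our upper and lower bounds meet.

**Proposition 1.** *Let $a>1$. For every $r>0$,*

$$F(r)=\sup\{D(Z):\ Z\text{ is a variable with }E\psi(Z)\le\tau(r)\}.\tag{14}$$

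*Further, $F$ is continuous on $(0,\infty)$.*

**Proof.** A mixture $\bar X$ in (10) satisfies $E\psi(\bar X)\le\sum t_jE\phi(X_j)\le\tau(r)$. So $F(r)$ is at most the right-hand side.

Conversely, let $Z$ be a variable on $(\Omega,\nu)$ with $E\psi(Z)\le\tau(r)$. Obtain $Z_J$ by rounding each value below $x_0$ upwards to a multiple of $x_0/J$. Since $\psi$ decreases on $[0,x_0]$, we still have $E\psi(Z_J)\le\tau(r)$.

Give $\Omega\times\{0,\dots,J-1\}$ the product of $\nu$ and the uniform measure. For $j=1,\dots,J$, define

$$X_j(\omega,i)=\begin{cases}Z_J(\omega),&Z_J(\omega)>x_0,\\ x_0\,\mathbf 1\{(i+j\bmod J)<JZ_J(\omega)/x_0\},&Z_J(\omega)\le x_0.\end{cases}$$

By (8), $E\phi(X_j)=E\psi(Z_J)\le\tau(r)$ for every $j$. Also, $J^{-1}\sum_jX_j(\omega,i)=Z_J(\omega)$. Hence $D(Z_J)\le F(r)$ by (10). Letting $J\to\infty$ proves (14).

For continuity, define for $0<t<1/(\alpha\beta)$

$$G(t)=\sup\Big\{\min_{c>0}E\phi(cZ):\ E\psi(Z)\le t\Big\}.$$

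The objective is concave in the law of $Z$, being a minimum of affine functions of that law. The constraint is affine in the law, and a mixture of the laws of two variables is again the law of a variable. Thus $G$ is concave. It is bounded by $1/(\alpha\beta)$, and is therefore continuous on this open interval. By (14) and Lemma 2, $\tau(F(r))=G(\tau(r))$. Since $F$ is finite by Theorem 1, it is continuous. □

## 4. The Forward Projection on Linear Families

Write $\boldsymbol f=(f_1,\dots,f_k)^T$, and associate with $\mathbb L$ the cone

$$\mathbb K=\Big\{x\in[0,\infty)^\Omega:\ \sum_\omega\boldsymbol f(\omega)q(\omega)x(\omega)=0\Big\}.$$

Each non-zero $x\in\mathbb K$ gives the density $p_x=qx/\sum qx$ in $\mathbb L$, and every member of $\mathbb L$ arises in this way. By (4) and Lemma 2,

$$\inf_{x\in\mathbb K}E_\nu\phi(x)=\tau(V).\tag{15}$$

We put $V=\infty$ when $\mathbb L$ is empty.

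### 4.1. The Region of Uniqueness

When $a\le1\le b$, the function $\ell$ is strictly increasing. Let $\exp_{\alpha,\beta}$ denote its inverse, extended by zero at arguments not exceeding $\ell(0+)$. Its domain is $(-\infty,\ell(\infty))$.

**Theorem 2** (Form and Uniqueness of the Projection)**.** *Consider finite $\Omega$, strictly positive $q$, and linear families $\mathbb L$ that contain a strictly positive density.*

(i) *If $a\le1\le b$, the forward projection of $q$ on $\mathbb L$ exists and is unique. It is the only member of $\mathbb L$ of the form*

$$p^*(\omega)\propto q(\omega)\exp_{\alpha,\beta}\big(q(\omega)^{1-\alpha}\,\boldsymbol\theta^T\boldsymbol f(\omega)\big),\qquad\boldsymbol\theta\in\mathbb R^k.\tag{16}$$

(ii) *For every other $(\alpha,\beta)$, there are such $q$ and $\mathbb L$, with $k=1$, for which the forward projection is not unique.*

**Proof of Part (i).** The function $E_\nu\phi$ is lower semi-continuous, coercive, and strictly convex where finite. It therefore has a unique minimizer $x^*$ on $\mathbb K$. This minimizer is non-zero because $\tau(V)<\phi(0)$. By Lemma 2, $p$ is a projection if and only if a multiple of $p/q$ equals $x^*$.

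If $\ell(0+)=-\infty$, then $x^*$ is strictly positive, since otherwise a small step towards a strictly positive point of $\mathbb K$ would lower the objective. If $\ell(0+)$ is finite, $\phi$ is continuously differentiable on $[0,\infty)$. In both cases the Karush-Kuhn-Tucker conditions are necessary and sufficient. They require, for some $\boldsymbol\theta$, that $\ell(x^*)=q^{1-\alpha}\boldsymbol\theta^T\boldsymbol f$ where $x^*>0$, and that $\ell(0+)\ge q^{1-\alpha}\boldsymbol\theta^T\boldsymbol f$ where $x^*=0$. This is (16). □

**Proof of Part (ii).** Take (11) or (13), with parameters for which $D(X_j)<D(\bar X)$, and let $q\propto\nu^{1/\alpha}$. The densities $p_{X_j}$ and $p_{\bar X}$ give the same mass $t$ to the point 0. Put $\mathbb L=\{p:p(0)=t\}$. A projection exists by compactness and lower semi-continuity. If it were unique, it would be invariant under permutations of $\{1,\dots,J\}$, and so it would equal $p_{\bar X}$. But $p_{X_1}$ is strictly closer to $q$. □

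**Remark 2.** *At $\beta=1$, formula (16) is the power law of [2]. At $\alpha=\beta=1$, it is the usual exponential tilt.*

### 4.2. A Convex Program Attaining the Hull Radius

**Theorem 3** (Upper Bound)**.** *Fix rational $\alpha,\beta>1$. Given a strictly positive $q$, a non-empty $\mathbb L$ and $\epsilon\in(0,1)$, one can find $p\in\mathbb L$ with*

$$\mathcal{RE}_{\alpha,\beta}(p,q)\le F(V+\epsilon)$$

*in time polynomial in the input length and $\log(1/\epsilon)$. Consequently, for fixed $r>0$ and $s>F(r)$, the cases $V\le r$ and $V\ge s$ can be distinguished in polynomial time.*

**Proof.** Consider the convex program

$$\text{minimize }E_\nu\psi(x)\quad\text{over }x\in\mathbb K.\tag{17}$$

Its value is at most $\tau(V)$ by (15). Suppose that $x\in\mathbb K$ satisfies $E_\nu\psi(x)\le\tau(V+\epsilon)$. Then $x\ne0$, because $\psi(0)=\tau(\infty)$. Proposition 1 gives $\mathcal{RE}_{\alpha,\beta}(p_x,q)\le F(V+\epsilon)$.

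By (6),

$$\tau(V+\epsilon)-\tau(V)=e^{-\beta V}\tau(\epsilon)\ge\nu_{\min}\tau(\epsilon).$$

So it is enough to solve (17) within the additive error $\nu_{\min}\tau(\epsilon)$.

A minimizer satisfies $\psi(x(\omega))\le1/(\alpha\beta\nu_{\min})$ for every $\omega$. We may therefore intersect $\mathbb K$ with a box whose side has polynomial bit length. On the resulting rational polytope, the objective has a Lipschitz constant of polynomial bit length and can be evaluated to any given number of bits in polynomial time. The ellipsoid method ([18], Chapter 4), applied within the affine hull of the polytope, returns a feasible point of the required accuracy in polynomial time.

For the last claim, use the continuity of $F$ to fix $\epsilon$ with $F(r+\epsilon)<s$. The output has value at most $F(r+\epsilon)$ if $V\le r$, and at least $s$ if $V\ge s$. □

### 4.3. The Matching Lower Bound

We now show that no polynomial-time method improves on (17) at any level $r$, unless P = NP.

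**Theorem 4** (Lower Bound)**.** *Fix $\alpha>0$, $\beta\in\mathbb R$ and real numbers $0<r<s<F(r)$. Given a linear family with rational coefficients and a uniform $q$, it is NP-hard to distinguish $V\le r$ from $V\ge s$.*

A *label cover* instance consists of a bipartite multigraph, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling $(\sigma_u)$ of the vertices satisfies $e$ if $\pi_e(\sigma_u)=\sigma_v$. We say that the instance has size $N$ if the numbers of vertices, edges and labels are at most $N$. We use the following result, which builds on [19].

**Proposition 2** (Dinur and Steurer [14], Corollary 1.4)**.** *For every constant $c>0$, it is NP-hard to distinguish the following two cases for label cover instances of size $N$.*

- *YES: some labeling satisfies all edges.*
- *NO: every labeling satisfies at most a fraction $\eta=(\log N)^{-c}$ of the edges.*

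Edge weights are allowed in [14]. They can be removed by replacing an edge of normalized weight $t$ with $\lceil N^2t\rceil$ copies. This increases the size polynomially and the satisfiable fraction by at most $1/N$, which is harmless because $c$ is arbitrary. We may also assume that $N$ exceeds any fixed constant.

The next lemma turns such an instance into a polytope. In the YES case some point of the polytope reproduces a given list of numbers. In the NO case every point is forced to average that list.

**Lemma 3** (Averaging Lemma)**.** *From a label cover instance of size $N$ one can construct, in polynomial time, a polytope $W\subset[0,2]^d$, with $d\le N^2$, defined by non-negativity and rational linear equations. Let $J\le N$ be a power of two, and let $\xi\in[0,\infty)^J$ be rational, with mean $\bar\xi$ and variance $\operatorname{Var}\xi$. One can also construct in polynomial time a rational affine map $z^\xi:\mathbb R^d\to\mathbb R^m$, with $m\le4N^3$ independent of $\xi$, having the following properties.*

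(i) *On $W$, every coordinate of $z^\xi$ has absolute value at most $3\max\xi$.*

(ii) *In the YES case, there is $w\in W$, with all coordinates at least $1/N$, such that for every $\xi$ the coordinates of $z^\xi(w)$ have the same empirical distribution as those of $\xi$.*

(iii) *In the NO case, every $w\in W$ satisfies*

$$\frac1m\sum_{i=1}^m\big(z_i^\xi(w)-\bar\xi\big)^2\le9\eta\operatorname{Var}\xi.$$

**Proof.** Introduce a coordinate $w_u(\sigma)$ for each vertex $u$ and label $\sigma$, and put $\lambda_u(\sigma)=w_u(\sigma)-1/|\Sigma|$. Let $W$ be defined by $w\ge0$ and

$$\sum_\sigma\lambda_u(\sigma)=1\ \text{ for all vertices }u,\qquad\lambda_v(\sigma)=\sum_{\sigma'\in\pi_e^{-1}(\sigma)}\lambda_u(\sigma')\ \text{ for all }e=(u,v),\ \sigma\in\Sigma.\tag{18}$$

On $W$ we have $\sum_\sigma w_u(\sigma)=2$, and hence $1\le\|\lambda_u\|_1\le3$. The shift by $1/|\Sigma|$ keeps the point in (ii) strictly positive, which is needed when $\beta\le0$.

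Let $\mathbb F$ be the smallest field of characteristic two with at least $N$ elements, and regard $\Sigma$ as a subset of $\mathbb F$. Extend $\xi$ to a function on $\mathbb F$ by repeating each entry $|\mathbb F|/J$ times. For each edge $e=(u,v)$ and each $(g,h)\in\mathbb F^2$, define

$$z^\xi_{e,g,h}(w)=\sum_{\sigma\in\Sigma}\lambda_v(\sigma)\,\xi(g\sigma+h).\tag{19}$$

Property (i) follows from $\|\lambda_v\|_1\le3$.

For (ii), let each $\lambda_u$ be the point mass at the label $\sigma_u$ of a satisfying labeling. Then (18) holds and $z^\xi_{e,g,h}=\xi(g\sigma_v+h)$. For uniform $(g,h)$, the argument $g\sigma_v+h$ is uniform on $\mathbb F$.

For (iii), fix $w\in W$. Label the vertices independently, giving $u$ the label $\sigma$ with probability $|\lambda_u(\sigma)|/\|\lambda_u\|_1$. For each edge $e=(u,v)$, Equation (18) gives

$$\sum_\sigma\lambda_v(\sigma)^2=\sum_{\sigma'\in\operatorname{dom}\pi_e}\lambda_u(\sigma')\,\lambda_v(\pi_e(\sigma'))\le9\Pr(e\text{ is satisfied}).$$

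The average of the left-hand side over the edges is thus at most $9\eta$.

For uniform $(g,h)$, the elements $g\sigma+h$, $\sigma\in\Sigma$, are uniform and pairwise independent; this is the standard affine hash family (cf. [20]). Since $\sum_\sigma\lambda_v(\sigma)=1$,

$$E_{g,h}\big(z^\xi_{e,g,h}(w)-\bar\xi\big)^2=\operatorname{Var}\xi\cdot\sum_\sigma\lambda_v(\sigma)^2.$$

Averaging over the edges proves (iii). □

We shall apply the lemma in the following way. Let $x(w)\in\mathbb R^n$ consist of $w$ followed by further rational affine functions of $w$. Then

$$\mathbb L=\Big\{x(w)\Big/\sum_ix_i(w):\ w\in W,\ x(w)\ge0\Big\}\tag{20}$$

is a linear family. To see this, fix a vertex $u_0$ and put $t=\frac12\sum_\sigma w_{u_0}(\sigma)$. Multiply every constant term in (18), and in the formulas for the further coordinates, by $t$. This gives a homogeneous linear system in $n$ unknowns. A non-negative solution with $t=0$ has $w=0$, and so vanishes. A non-negative solution with $t>0$ is a positive multiple of some $x(w)\ge0$ with $w\in W$. For uniform $q$, the relative $(\alpha,\beta)$-entropy of the corresponding density is $D(x(w))$, computed under the uniform measure on the $n$ coordinates.

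**Proof of Theorem 4.** Since $F(r)>r$, Theorem 1 shows that $a>1$ or $b<1$. By Proposition 1 or Theorem 1(iv), respectively, there is $r'\in(0,r)$ with $F(r')>s$.

*Step 1: A fixed matrix.* By (10), there are variables $X_j$ on a space $(\Omega_0,\nu_0)$ and weights $t_j$ with $E\phi(X_j)\le\tau(r')$ and $D(\sum t_jX_j)>s$. Regard $X(\omega,j)=X_j(\omega)$ as a single variable under the product of $\nu_0$ and $(t_j)$. Then $E\phi(X)\le\tau(r')$. With $\bar X=\sum t_jX_j$, Lemma 2 gives

$$D(X)<r,\qquad D(\bar X)>s.\tag{21}$$

If $\beta\le0$, all values of $X$ are positive, because $E\phi(X)$ is finite. So in every case (21) survives small perturbations. We may therefore assume that the values of $X$ are positive rationals, that $\nu_0$ is rational, and that the $t_j$ are dyadic rationals.

After repeating rows and columns, $X$ becomes an $R\times J$ matrix of positive rationals under the uniform measure, with $J$ a power of two, and $\bar X$ is its vector of row means. This matrix does not depend on the label cover instance. Denote its rows by $\xi_1,\dots,\xi_R$.

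*Step 2: The linear family.* Take an instance from Proposition 2 with $c=1$. Let $x(w)$ consist of $w$ followed by $N^{\lceil|\beta|\rceil+4}$ copies of

$$\big(z^{\xi_1}(w),\dots,z^{\xi_R}(w)\big),$$

and define $\mathbb L$ by (20). The construction takes polynomial time. The coordinates of $w$ form a fraction at most $N^{-|\beta|-2}$ of all the coordinates. By Lemma 3(i), all coordinates are bounded on $W$ by a constant independent of $N$.

*Step 3: The YES case.* Take $w$ from Lemma 3(ii). Then $x(w)$ is strictly positive, and its coordinates outside $w$ have exactly the law of $X$. Thus $x(w)$ converges in law to $X$ as $N\to\infty$. If $\beta\le0$, the coordinates of $w$ contribute at most $N^{-|\beta|-2}N^{|\beta|+1}$ to $E\,x(w)^{\beta-1}$, so this moment stays bounded.

By Lemma 1, $D(x(w))\to D(X)<r$ along any sequence of YES instances with $N\to\infty$. Hence $V\le r$ for all sufficiently large YES instances.

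*Step 4: The NO case.* Take any sequence of NO instances with $N\to\infty$, and any points $w\in W$ with $x(w)\ge0$. By Lemma 3(iii), the coordinates of $z^{\xi_i}(w)$ converge in mean square to $\bar\xi_i$, for each $i$. Hence $x(w)$ converges in law to $\bar X$. By Lemma 1,

$$\liminf D(x(w))\ge D(\bar X)>s.$$

As the instances and the points were arbitrary, $V\ge s$ for all sufficiently large NO instances. □

Emptiness of $\mathbb L$ can be tested by linear programming. Theorem 4 therefore remains true when $\mathbb L$ is promised to be non-empty, and the same applies to Theorem 5 below.

**Corollary 1** (Optimal Approximation Ratio)**.** *Fix rational $\alpha>0$ and $\beta$, and assume P ≠ NP. Consider polynomial-time algorithms that return a member $p$ of a given non-empty linear family.*

1. *If $1<a<b$, the guarantee $\mathcal{RE}_{\alpha,\beta}(p,q)\le\rho V+\epsilon$ is achievable for every $\epsilon>0$. The guarantee $\rho'V+C$ is not achievable for any constants $1\le\rho'<\rho$ and $C\ge0$.*
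2. *If $\alpha=\beta>1$, the guarantee $\rho'V+C$ is not achievable for any constants $\rho'\ge1$ and $C\ge0$.*
3. *If $b<1$, the guarantee $H(V)$ is not achievable for any non-decreasing function $H:[0,\infty)\to[0,\infty)$.*

*The negative statements hold even for uniform $q$.*

**Proof.** The positive statement follows from Theorems 1(ii) and 3. In each negative statement, write the guarantee as $H(V)$. Theorem 1 supplies $r$ and $s$ with $\max\{r,H(r)\}<s<F(r)$. Evaluating the output of the algorithm would distinguish $V\le r$ from $V\ge s$, contrary to Theorem 4. □

**Remark 3.** *The loss in (17) comes from having many constraints. For $a>1$ we have $0\le\phi-\psi\le1/(\alpha\beta)$. By ([12], Theorem 1), some minimizer $x$ of (17) therefore satisfies $E_\nu\phi(x)\le\tau(V)+k\max_\omega\nu(\omega)/(\alpha\beta)$. For uniform $q$ on $n$ points and bounded $V$, this minimizer is asymptotically optimal when $k=o(n)$.*

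### 4.4. The Case α = β > 1

On the diagonal no constant ratio is possible, but the optimal ratio can still be found as a function of the alphabet size. For uniform $q$ on $n$ points,

$$\alpha\,\mathcal{RE}_{\alpha,\alpha}(p,q)=\sum_ip_{\alpha,i}\log(np_{\alpha,i})=\log n-\mathcal E(p_\alpha),\tag{22}$$

where $p_\alpha\propto p^\alpha$ is the escort density and $\mathcal E$ is the Shannon entropy.

**Theorem 5** (The Diagonal Threshold)**.** *Fix rational $\alpha=\beta>1$, and let $q$ be uniform on $n$ points.*

(i) *The algorithm of Theorem 3 returns $p\in\mathbb L$ with*

$$\mathcal{RE}_{\alpha,\alpha}(p,q)\le(\alpha-1+o(1))\,\frac{\log n}{\log\log n}\,(V+\epsilon),$$

*where the $o(1)$ term depends only on $n$ and $\alpha$.*

(ii) *For every fixed $\delta\in(0,1)$, it is NP-hard to distinguish*

$$V\le\frac{(1+\delta)\log\log n}{\alpha(\alpha-1)}\qquad\text{from}\qquad V\ge\frac{(1-\delta)\log n}{\alpha}.$$

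*Hence the constant $\alpha-1$ in (i) cannot be lowered unless P = NP.*

**Proof of Part (i).** Put $r=V+\epsilon$. By Theorem 1(iii) and (22),

$$\frac{\mathcal{RE}_{\alpha,\alpha}(p,q)}{r}\le\min\Big\{Ce^{\alpha(\alpha-1)r},\ \frac{\log n}{\alpha r}\Big\}.$$

If $\alpha(\alpha-1)r\le\log\log n-2\log\log\log n$, the first term is at most $C\log n/(\log\log n)^2$. Otherwise the second term is at most $(\alpha-1+o(1))\log n/\log\log n$. □

**Proof of Part (ii).** Use Proposition 2 with $c=(\alpha+3)/(\alpha-1)$. Below, $\asymp$ denotes equality up to factors depending only on $\alpha$. Choose a power of two $J$ with

$$J^{\alpha-1}\asymp\log N\cdot\log\log N.$$

Then $\eta J^{\alpha+2}\to0$. Let $\xi=(1,0,\dots,0)\in\mathbb R^J$.

Let $x(w)$ consist of $w$, then $N^3$ copies of $z^\xi(w)$, and finally one constant coordinate $T$. Its length $n=d+N^3m+1$ satisfies $\log n\asymp\log N$. Choose $T$ to be an integer with

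$$T^\alpha\asymp\frac{n}{J\log n},$$

and define $\mathbb L$ by (20).

*The YES case:* Take $w$ from Lemma 3(ii). At least $n/(2J)$ coordinates of $x(w)$ equal 1, and all coordinates other than the last lie in $[0,2]$. The escort density therefore gives each coordinate other than the last a mass of at most $2^{\alpha+1}J/n$. It gives the last coordinate a mass $\pi\le2JT^\alpha/n=O(1/\log n)$. By (22),

$$\alpha V\le\log(2^{\alpha+1}J)+\pi\log n=\log J+O(1)=\frac{(1+o(1))\log\log n}{\alpha-1}.$$

*The NO case:* Take any $w\in W$ with $x(w)\ge0$. By Lemma 3(iii) and Chebyshev's inequality, at most a fraction $9\eta J^2$ of the coordinates of $z^\xi(w)$ exceed $2/J$. None exceeds 3. The sum of the $\alpha$-th powers of all coordinates other than the last is thus at most

$$n\Big[(2/J)^\alpha+3^\alpha\cdot9\eta J^2+2^\alpha/N\Big]=O(nJ^{-\alpha}).$$

On the other hand,

$$\frac{T^\alpha}{nJ^{-\alpha}}\asymp\frac{J^{\alpha-1}}{\log n}\asymp\log\log N\longrightarrow\infty.$$

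So the escort density gives the last coordinate a mass $\pi=1-o(1)$, uniformly in $w$. Its Shannon entropy is at most $\log2+(1-\pi)\log n=o(\log n)$. By (22), $\alpha V\ge(1-o(1))\log n$. □

## 5. Statistical Applications: The Reverse Projection

In minimum divergence estimation, the first argument is fixed at the vector $\hat g$ of observed relative frequencies and the second argument ranges over a model. Models specified by moment restrictions, such as marginal homogeneity in a contingency table, are linear families. Suppose that no cell is empty. The identity

$$\mathcal{RE}_{\alpha,\beta}(\hat g,p)=\mathcal{RE}_{\alpha,\alpha-\beta}(p,\hat g)$$

from ([3], Proposition 4) shows that all the results above apply to this reverse projection, with $\beta$ replaced by $\alpha-\beta$.

A widely used case is $\beta=1$ and $\alpha=1+\gamma$. This is the logarithmic density power divergence [21], also called the $\gamma$-divergence [22]. Here $a=\gamma$ and $b=1+\gamma$, so that $\rho=\gamma^2$. Theorem 2 and Corollary 1 give the following.

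**Corollary 2** (Minimum γ-Divergence Fitting)**.** *Fix a rational $\gamma>-1$. Let $\hat g$ be strictly positive, let $\mathbb L$ be non-empty, and put $V=\inf_{p\in\mathbb L}\mathcal{RE}_{1+\gamma,1}(\hat g,p)$.*

1. *If $0\le\gamma\le1$ and $\mathbb L$ contains a strictly positive density, the best fit is unique. It is given by (16) with $q=\hat g$ and parameters $(1+\gamma,\gamma)$.*
2. *If $\gamma>1$, a fit of divergence at most $\gamma^2V+\epsilon$ can be found in polynomial time for every $\epsilon>0$. Unless P = NP, the factor $\gamma^2$ cannot be lowered, even if an arbitrary additive constant is allowed.*
3. *If $-1<\gamma<0$, then, unless P = NP, no polynomial-time algorithm guarantees a divergence bounded by a finite non-decreasing function of $V$.*

**Remark 4.** *For the binomial model, the simulations in [3] favor $\alpha\in\{0.9,1\}$ with $0.5\le\beta\le0.7$, and $1<\alpha\le1.5$ with $0.5\le\beta<1$. These choices behave very differently when transferred to linear families. Those with $\alpha\ge1$ satisfy $\alpha-\beta\le1\le\alpha$, so the fit is a convex problem. Those with $\alpha=0.9$ fall in the region where the hull radius is infinite.*

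## 6. Conclusions

We have determined how far the projection theory of the relative $(\alpha,\beta)$-entropy extends from power-convex sets to ordinary linear families on finite alphabets. For strictly positive reference densities, quasi-convexity survives exactly when $(\alpha-1)(\beta-1)\le0$. Outside this region, every example in which mixing enlarges a ball yields an NP-hard gap of the same size. When $\alpha,\beta>1$, the convex envelope program (17) loses no more than the worst such example. It is therefore optimal at every level, unless P = NP.

Several questions remain open. For $\alpha,\beta>1$ we have characterized $F$ by (14) and found its growth, but we have no closed form for it. For $\alpha,\beta<1$ we have excluded every guarantee that depends on $V$ alone, but we have not found the best ratio as a function of the alphabet size. Finally, we have not addressed the existence and form of the projection on infinite spaces, which the question in [3] also covers.
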